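# Decision-Focused Learning for Inverse Noncooperative Games with Unobserved Payoff Shocks: A Convex Loss and a Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Players respond to cost and demand shocks that an outside observer does not see. When constraints bind, these shocks cannot be recovered from the equilibrium even if the game is known, and the likelihood is in general not log-concave. Can the game still be learned in polynomial time? We answer this for linearly parametrized strongly monotone games with polyhedral constraints and a known smooth, strongly log-concave shock law. If the players also receive observed random incentives of arbitrarily small size $\tau$, there is a convex loss whose excess risk dominates the equilibrium prediction error, shock by shock. One pass of stochastic gradient descent then attains error $\mathcal O(1/(\tau\sqrt n))$ from $n$ equilibria, with no identifiability condition. This rate is minimax optimal when the number of parameters is unrestricted. Potential games need no incentives and admit the rate $\tilde{\mathcal O}(m/n)$ for $m$ parameters. For general games, if learning parity with noise is hard, incentives are necessary even to forecast the mean equilibrium efficiently, and the exponent in the sample size $\tau^{-2}$ is optimal.

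**Keywords:** inverse game theory, decision-focused learning, variational inequalities, unobserved heterogeneity, incentive design, computational complexity.

## 1. INTRODUCTION

An inverse game is solved in order to predict how the players will act. Al-Tawaha et al. (2023) therefore propose to fit the solution function of a variational inequality (VI) directly to observed equilibria. They study its generalization error and the convergence of gradient descent to a stationary point. This leaves open whether an efficient method can reach a model that predicts well.

The answer depends on why the data deviate from the model. Aswani et al. (2018) and Li et al. (2025) analyze measurement noise added to an optimal decision, and the latter treat noise in the objective only experimentally. Bertsimas et al. (2015) and Feik et al. (2026) minimize convex measures of how far the observations are from equilibrium. In structural econometrics, the usual explanation is a *payoff shock* that the players see and the analyst does not. A shock to one player moves everyone, so the rivals' actions are correlated with that player's error. A binding constraint also hides part of the shock in an unobserved multiplier.

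This model contains the simultaneous Tobit system of Amemiya (1974) and the spatial Tobit model of Xu and Lee (2015), when they are strongly monotone. Its likelihood, familiar from the Kuhn–Tucker demand systems of Wales and Woodland (1983), is an integral over the multipliers times a Jacobian determinant. Its score can be simulated (Hajivassiliou and McFadden, 1998), but the determinant need not be log-concave when interactions are asymmetric. Concave log-likelihoods are known for one censored equation (Olsen, 1978), unconstrained gradient maps (Sei, 2011), and a Gaussian mean observed through a convex partition (Fotakis et al., 2021). To our knowledge, no polynomial-time guarantee was available with both asymmetric interactions and binding constraints.

The closest idea to ours is due to Matzkin (2008, 2015) and Berry and Haile (2018). They study invertible simultaneous systems, in which no constraint binds, and remove the determinant by differentiating the log-density with respect to additive instruments. They allow an unknown shock law and obtain identification results and kernel estimators. We assume a known shock law, allow arbitrary polyhedral constraints, and turn the instruments into a convex program.

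The contributions are as follows:

- We give a convex loss for general strongly monotone games and prove that its excess risk dominates the prediction error under the same unobserved shock (Theorem 1).
- We obtain a polynomial-time algorithm with error $\mathcal O(1/(\tau\sqrt n))$, independent of the number of constraints, and a matching lower bound (Theorem 2 and Proposition 2).
- For potential games, we obtain error $\tilde{\mathcal O}(m/n)$ in polynomial time without incentives (Theorem 3).
- We prove that forecasting a general game is as hard as learning parity with noise unless $n\tau^2$ is at least of order $1/p$, where $p$ is the number of decision variables (Theorem 4). In the hard family the forecast is statistically easy, so the incentives are needed for purely computational reasons.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathcal P_\Omega$ for projection onto $\Omega$, and $N_u(y)$ for the normal cone of $Y_u$ at $y$. Integrals over a face or cone use Lebesgue measure on its affine hull, with unit mass on a single point. Proofs are in the appendices.

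## 2. PROBLEM FORMULATION

Let $y=(y^{(1)},\dots,y^{(d)})\in\mathbb R^p$ be the actions of $d$ players, $u$ a context, and $\omega\in\mathbb R^m$ a parameter. Given a payoff shift $x\in\mathbb R^p$, player $j$ minimizes $g_j(y,u,\omega)-\langle x^{(j)},y^{(j)}\rangle$. Let $F_\omega(y,u)$ stack the gradients $\nabla_{y^{(j)}}g_j$. The equilibrium $y_\omega(u,x)$ is the point $y\in Y_u$ that solves the VI

$$x\in F_\omega(y,u)+N_u(y).\tag{1}$$

**Assumption 1.** *All objects are measurable in $u$, and the following hold.*

(a) $Y_u=\{y:A_uy\le b_u\}$ is a known nonempty polyhedron, with $A_u$ rational.

(b) $F_\omega(y,u)=F_0(y,u)+\Phi(y,u)\omega$, where $F_0$ and $\Phi$ are known and continuously differentiable in $y$. The set $\Omega$ is compact and convex, with diameter at most $D$. For every $\omega\in\Omega$, the map $F_\omega(\cdot,u)$ is $\mu$-strongly monotone on $Y_u$.

(c) The shock $\eta$ has a known density $e^{-V}$, with $V\in C^2$ and $\lambda I\preceq\nabla^2V\preceq I$ for some $\lambda>0$. The incentive is $w\sim\mathcal N(0,\tau^2I)$, with $0\le\tau\le p^{-1/2}$. The variables $u,\eta,w$ are independent.

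(d) The data are $n$ independent copies of $(u,w,y)$, where $y=y_{\omega^*}(u,\eta+w)$ and $\omega^*\in\Omega$. Moreover, $\mathbb E\|\Phi(y,u)\|^4\le B^4$.

Then (1) has exactly one solution (Facchinei and Pang, 2003, Theorem 2.3.3). The constant one in the upper bound on $\nabla^2V$ is a choice of units. Shocks may be correlated across players, and the law of $u$ is arbitrary. The vector $w$ may be a subsidy or an observed cost component, and $\tau=0$ means passive observation.

We measure the error by

$$\mathcal R(\omega)=\mathbb E\|y_\omega(u,\eta)-y_{\omega^*}(u,\eta)\|^2.\tag{2}$$

The two games face the same shock, with incentives switched off. We write $\mathcal R_\tau$ for (2) with $\eta+w$ in place of $\eta$.

A weaker goal is to *forecast* the mean equilibrium $f^*(u)=\mathbb E_\eta\, y_{\omega^*}(u,\eta)$. By Jensen's inequality, the forecast $\mathbb E_\eta\, y_\omega(u,\eta)$ has mean squared error at most $\mathcal R(\omega)$, and it can be computed by simulation. Our upper bounds concern (2), while our hardness result already holds for forecasting.

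Fitting the deterministic solution function by least squares does not minimize (2). For example, take $Y=[0,\infty)$, $F_\omega(y)=y-\omega$, $\omega^*=0$, $\tau=0$ and a standard normal shock. The fitted parameter converges to $\mathbb E\max(\eta,0)=(2\pi)^{-1/2}$.

## 3. METHODOLOGY

For a polyhedral cone $N$ and $a\in\mathbb R^p$, define

$$C_N(a)=-\log\int_Ne^{-V(a+\nu)}\,d\nu .$$

Let $\pi_{N,a}$ be the probability law on $a+N$ with density proportional to $e^{-V}$. For $y\in Y_u$, let the columns of $T=T_u(y)$ be an orthonormal basis of $N_u(y)^\perp$. Set

$$J_\omega(y,u)=\det\big(T^\top\nabla_yF_\omega(y,u)\,T\big),$$

where an empty determinant equals one.

**Lemma 1.** *Under Assumption 1, the following hold.*

(a) *For all $y\in Y_u$, $x\in\mathbb R^p$ and $\omega\in\Omega$,*
$$\mu\|y-y_\omega(u,x)\|\le\operatorname{dist}\big(x,\,F_\omega(y,u)+N_u(y)\big).$$

(b) *Given $(u,w)$, the equilibrium $y_\omega(u,\eta+w)$ has density*
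$$J_\omega(y,u)\exp\big(-C_{N_u(y)}(F_\omega(y,u)-w)\big)\tag{3}$$
*on the relative interior of each face of $Y_u$. Given also that the equilibrium equals $y$, the shock has law $\pi_{N_u(y),\,F_\omega(y,u)-w}$.*

(c) *$\mathcal R(\omega)\le\sqrt e\,\mathcal R_\tau(\omega)\le\sqrt e\,B^2D^2/\mu^2$.*

The function $C_N$ is convex, so the obstacle to maximizing (3) is the determinant. We replace its logarithm by a term that is linear in $\omega$.

**Definition 1.** *For $\tau>0$, the incentive loss of an observation $(u,w,y)$ is*

$$\ell(\omega)=C_{N_u(y)}\big(F_\omega(y,u)-w\big)-\frac{\langle w,F_\omega(y,u)\rangle}{\tau^2}.\tag{4}$$

The first term alone gives a biased fit, because $y$ depends on the shock. The second term cancels this bias in expectation, since the players cannot tell an incentive from a shock. With Gaussian shocks and no constraints, (4) is a regression of the incentive on the actions, as in denoising score matching (Vincent, 2011).

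The integral in $C_N$ never has to be evaluated. One draw from $\pi_{N,a}$ gives an unbiased gradient.

**Algorithm 1: Learning from randomized incentives**

Input: $\omega_1\in\Omega$ and stepsizes $\beta_t$. For $t=1,\dots,n$:

1. Read $(u_t,w_t,y_t)$. Let $N_t$ be the cone generated by the rows of $A_{u_t}$ that bind at $y_t$.
2. Set $a_t=F_{\omega_t}(y_t,u_t)-w_t$. Draw $\hat\eta_t$ from $\pi_{N_t,a_t}$, within total variation distance $n^{-2}$.
3. Update
$$\omega_{t+1}=\mathcal P_\Omega\Big\{\omega_t-\beta_t\,\Phi(y_t,u_t)^\top\big(\nabla V(\hat\eta_t)-w_t/\tau^2\big)\Big\}.$$

## 4. PROPERTIES OF THE LOSS FUNCTION

The function $C_N$ need not be strongly convex, and $\omega^*$ need not be identifiable. However, $C_N$ is curved in the directions that matter for prediction. Define

$$\delta_N(a,a')=\mathbb E_{\xi\sim\pi_{N,a}}\operatorname{dist}(\xi,a'+N)^2 .$$

**Lemma 2.** *The function $C_N$ is convex, and $\nabla C_N(a)=\mathbb E_{\pi_{N,a}}\nabla V$. For $t\in(0,1)$,*

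$$C_N((1-t)a+ta')\le(1-t)C_N(a)+tC_N(a')-\tfrac\lambda2t(1-t)\,\delta_N(a,a').\tag{5}$$

*Moreover,*

$$\tfrac\lambda2\delta_N(a,a')\le C_N(a')-C_N(a)-\langle\nabla C_N(a),a'-a\rangle\le\tfrac12\|a'-a\|^2.\tag{6}$$

The proof uses the Prékopa–Leindler argument of Maurey (1991) and Bobkov and Ledoux (2000). Lemma 1(a) converts the distance in $\delta_N$ into a distance between equilibria, which gives the central inequality.

**Theorem 1.** *Let Assumption 1 hold with $\tau>0$. The loss (4) is convex in $\omega$, and for every $\omega\in\Omega$,*

$$\mathbb E[\ell(\omega)-\ell(\omega^*)]\ \ge\ \frac{\lambda\mu^2}{2}\,\mathcal R_\tau(\omega).\tag{7}$$

*Furthermore, with $H=\mathbb E[\Phi^\top TT^\top\Phi]$ evaluated at the observation,*

$$\mathbb E[\ell(\omega)-\ell(\omega^*)]\ \ge\ \frac\lambda2(\omega-\omega^*)^\top H(\omega-\omega^*).\tag{8}$$

The constant in (7) does not depend on $\tau$, the dimensions, or the polyhedron. No constraint qualification is needed.

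One might expect the factor $\tau^{-2}$ in (4) to magnify an error in the assumed shock law. It does not.

**Proposition 1.** *Suppose that the loss uses $V$, while $\eta$ has density $e^{-V^\circ}$ with $V^\circ\in C^1$ and $\mathbb E\|\eta\|^2<\infty$. Keep the rest of Assumption 1, with $\tau>0$, and let $\mathcal I=\mathbb E\|\nabla V^\circ(\eta)-\nabla V(\eta)\|^2<\infty$. Then*

$$\frac{\lambda\mu^2}{4}\mathcal R_\tau(\omega)\le\mathbb E[\ell(\omega)-\ell(\omega^*)]+\frac{2BD\sqrt{\mathcal I}}{\lambda}+\frac{\mathcal I}{2\lambda}.$$

## 5. GENERALIZATION BOUNDS AND CONVERGENCE ANALYSIS

In this section, running time counts arithmetic operations, projections onto $\Omega$, and evaluations of $F_0,\Phi,V$ and their first derivatives. The input size includes $n,m,p$, the encoding lengths of the matrices $A_u$, and the logarithms of the magnitudes of the evaluated quantities.

### 5.1 General games

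**Theorem 2.** *Let Assumption 1 hold with $\tau>0$, and set*

$$G=B\Big(BD+\sqrt{p/\lambda}+3\sqrt p/\tau\Big).$$

*Algorithm 1 runs in polynomial time and satisfies the following bounds.*

(a) *With $\beta_t=D/(G\sqrt n)$, the average $\bar\omega=\frac1n\sum_{t=1}^n\omega_t$ satisfies*
$$\mathbb E\,\mathcal R(\bar\omega)\le\frac{5DG}{\lambda\mu^2\sqrt n}.$$

(b) *If $H\succeq\kappa I$ with $\kappa>0$, then with $\beta_t=2/(\lambda\kappa(t+1))$,*
$$\mathbb E\|\omega_{n+1}-\omega^*\|^2\le\frac{4G^2}{\lambda^2\kappa^2n}+\frac{D^2}n .$$

The total squared size of the incentives is $\mathbb E\sum_t\|w_t\|^2=np\tau^2$. For small $\tau$, part (a) reaches error $\epsilon$ with

$$np\tau^2=\mathcal O\Big(\frac{p^2B^2D^2}{\lambda^2\mu^4\epsilon^2}\Big).\tag{9}$$

A fixed polynomial budget is therefore enough, however thinly it is spread over the rounds.

**Proposition 2.** *Let $n^{-1/2}\le\tau\le2^{-1/2}$. There is a family of two-player linear-quadratic games satisfying Assumption 1, with $\lambda=1$, $\mu=1/2$, $D=2$ and $B=3$, for which every estimator $\hat y$ of the solution function satisfies*

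$$\sup_{\omega^*\in\Omega}\mathbb E\|\hat y(u,\eta)-y_{\omega^*}(u,\eta)\|^2\ge\frac1{5\tau\sqrt n}.$$

Among bounds that do not involve $m$, Theorem 2(a) thus has the optimal dependence on both $n$ and $\tau$.

### 5.2 Potential games

When $\nabla_yF_\omega$ is symmetric, $\log J_\omega$ is concave in $\omega$. Inequality (5) then shows that the likelihood itself controls (2), and at a fast rate.

**Theorem 3.** *Let Assumption 1 hold with $\tau=0$. Suppose that on $Y_u$ the Jacobian $\nabla_yF_\omega$ is symmetric for every $\omega\in\Omega$, and that $\|\Phi v\|\le B\|v\|$ and $\|\nabla_y(\Phi v)\|\le B\|v\|$ for all $v\in\mathbb R^m$. Set $G_0=B(BD+2\sqrt{p/\lambda}+p/\mu)$. In time polynomial in the input size and $DG_0$, one can compute an approximate maximum likelihood estimate $\hat\omega$ with*

$$\mathbb E\,\mathcal R(\hat\omega)\le\frac{65+5\lambda B^2D^2}{\lambda\mu^2}\cdot\frac{m\log(3+2nDG_0)}{n}.$$

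This covers inverse optimization with a randomly perturbed, strongly convex objective. The order $m/n$ cannot be improved, since linear regression is a special case.

## 6. COMPUTATIONAL LOWER BOUND

We now show that Theorem 3 has no polynomial-time analogue for general games, under a standard assumption.

In *learning parity with noise* (LPN) of dimension $q$, one must find $s\in\mathbb F_2^q$ with probability at least $2/3$ from independent samples $(u,(-1)^{\langle u,s\rangle}e)$. Here $u$ is uniform, and $e$ is an independent sign that equals $-1$ with probability $1/4$. The best known running time is $2^{\mathcal O(q/\log q)}$ (Blum et al., 2003).

An *$\epsilon$-forecaster* for a family of games is a randomized algorithm that returns a function $\hat f$ with $\mathbb E\|\hat f(u)-f^*(u)\|^2\le\epsilon$ for every $\omega^*\in\Omega$. In this section, time counts bit operations and includes one evaluation of $\hat f$.

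**Theorem 4.** *Let $k\ge2$ and $b\ge1$ be integers, and let $0<c\le1-1/k$ be rational. There is an explicit family satisfying Assumption 1, with $p=2k+1$ players, no constraints, standard Gaussian shocks, $m=k2^b$ and $\Omega=[-1,1]^m$, such that*

$$\|\Phi\|\le1,\qquad\|\nabla_yF_\omega-I\|\le c+\frac1{2k}.$$

*Let $\epsilon=10^{-12}c^{2k}k^{-14}$. Suppose an $\epsilon$-forecaster for this family takes time $\mathsf T$ and uses $n$ observations, where*

$$np\tau^2\le1/25.\tag{10}$$

*Then LPN of dimension $kb$ can be solved in time polynomial in $\mathsf T,n,m$ and the encoding length of $c$. With unlimited time, $\mathcal O(kb/\epsilon)$ passive observations suffice to recover, with high probability, the parameters used in the reduction.*

In the construction, $k$ pairs of players form a cycle. Each pair rotates its shock by a small angle determined by the preceding pair, and an unknown sign fixes the direction. Rotations preserve the Gaussian density, so the signs enter (3) only through the determinant. The determinant of a cycle depends only on their product.

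Measure-preserving rotations are a known source of nonidentifiability (Hyvärinen and Pajunen, 1999), and LPN is a classical source of hardness for distribution learning (Kearns et al., 1994). Here the feedback between players connects the two.

**Corollary 1.** *Suppose LPN has no polynomial-time algorithm. Consider games with standard Gaussian shocks, $\|\Phi\|\le1$ and $\|\nabla_yF_\omega\|\le2$. Let $P$ be any polynomial in $p,m,D,1/\mu,1/\epsilon$.*

(a) *For $\tau=0$, no $\epsilon$-forecaster runs in time $P$ on all these games.*

(b) *For any fixed $\delta>0$, no $\epsilon$-forecaster uses at most $P\tau^{-2+\delta}$ observations and time polynomial in $P$ and $1/\tau$.*

*If LPN has no algorithm of time $2^{\mathcal O(\sqrt q)}$, both conclusions hold even under the restriction $\|\nabla_yF_\omega-I\|\le c_0$, for any fixed $c_0>0$.*

The stronger hypothesis is of the subexponential type used by Yu and Zhang (2016). Under it, hardness occurs arbitrarily close to a game with no interactions. Together, (9) and (10) determine the incentive budget needed for efficient learning, up to polynomial factors that do not involve $\tau$.

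## 7. EXAMPLE: COURNOT COMPETITION WITH CAPACITY LIMITS

Consider $p$ firms with differentiated products, outputs $y_j\in[0,\bar y_j]$ with $\bar y_j>0$, and independent standard normal cost shocks. Linear demand gives $F_\omega(y,u)=My-Ku$, where $\omega=(M,K)$ is bounded and $M+M^\top\succeq2\mu I$. The matrix $M$ need not be symmetric.

Let $a=My-Ku-w$, and let $\Psi$ be the standard normal distribution function. Up to a term free of $\omega$, the loss (4) is

$$\sum_{j:\,0<y_j<\bar y_j}\frac{a_j^2}2-\sum_{j:\,y_j=0}\log\Psi(a_j)-\sum_{j:\,y_j=\bar y_j}\log\Psi(-a_j)-\frac{\langle w,a\rangle}{\tau^2}.$$

This is a sum of single-equation Tobit losses and one linear correction. Theorem 2(a) applies with $B^4=\mathbb E\|(y,u)\|^4$.

Up to signs, the matrix $H$ has one diagonal block $\mathbb E[\mathbf 1\{0<y_j<\bar y_j\}(y,u)(y,u)^\top]$ for each firm. If these blocks are positive definite, Theorem 2(b) recovers $M$ and $K$. There are $3^p$ possible patterns of binding constraints, and none has to appear twice in the data.

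## 8. CONCLUSION AND FUTURE DIRECTIONS

For games with unobserved payoff shocks under Assumption 1, we have shown the following:

- Arbitrarily small randomized incentives reduce decision-focused learning to convex optimization, with a global guarantee on the prediction error.
- Potential games with bounded features can be learned efficiently from passive data at nearly the parametric rate.
- Under LPN, general games cannot be learned efficiently from passive data, and the exponent in the sample size $\tau^{-2}$ is optimal.

The results require known polyhedral constraints, exactly observed actions, and a linear parametrization, so they do not cover training all layers of a neural utility model. They also require at least an approximation of the shock law. It remains open whether an unknown shock covariance can be learned along with the game. Our hard games are nonlinear, so passive learning of asymmetric linear-quadratic games with constraints and Gaussian shocks is also unresolved.

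## REFERENCES

Al-Tawaha, A., Kaushik, H., Sel, B., Jia, R., and Jin, M. (2023). Decision-focused learning for inverse noncooperative games: Generalization bounds and convergence analysis. *IFAC World Congress*.

Amemiya, T. (1974). Multivariate regression and simultaneous equation models when the dependent variables are truncated normal. *Econometrica*, 42(6).

Aswani, A., Shen, Z.J.M., and Siddiq, A. (2018). Inverse optimization with noisy data. *Operations Research*, 66(3).

Berry, S. and Haile, P. (2018). Identification of nonparametric simultaneous equations models with a residual index structure. *Econometrica*, 86(1).

Bertsimas, D., Gupta, V., and Paschalidis, I.C. (2015). Data-driven estimation in equilibrium using inverse optimization. *Mathematical Programming*, 153(2).

Blum, A., Kalai, A., and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50(4).

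Bobkov, S. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 10.

Facchinei, F. and Pang, J.S. (2003). *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer.

Feik, A., Pinson, P., and Paccagnan, D. (2026). Suboptimality loss for inverse learning from imperfect equilibria. *arXiv:2609.23200*.

Fotakis, D., Kalavasis, A., Kontonis, V., and Tzamos, C. (2021). Efficient algorithms for learning from coarse labels. *COLT*.

Hajivassiliou, V. and McFadden, D. (1998). The method of simulated scores for the estimation of LDV models. *Econometrica*, 66(4).

Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12(3).

Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R., and Sellie, L. (1994). On the learnability of discrete distributions. *STOC*.

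Li, Z., Wu, Y., and Mao, X. (2025). A Fenchel-Young loss approach to data-driven inverse optimization. *arXiv:2502.16120*.

Lovász, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *FOCS*.

Matzkin, R. (2008). Identification in nonparametric simultaneous equations models. *Econometrica*, 76(5).

Matzkin, R. (2015). Estimation of nonparametric models with simultaneity. *Econometrica*, 83(1).

Maurey, B. (1991). Some deviation inequalities. *Geometric and Functional Analysis*, 1.

Olsen, R. (1978). Note on the uniqueness of the maximum likelihood estimator for the Tobit model. *Econometrica*, 46(5).

Sei, T. (2011). Gradient modeling for multivariate quantitative data. *Annals of the Institute of Statistical Mathematics*, 63.

Stam, A. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2.

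Vincent, P. (2011). A connection between score matching and denoising autoencoders. *Neural Computation*, 23(7).

Wales, T. and Woodland, A. (1983). Estimation of consumer demand systems with binding non-negativity constraints. *Journal of Econometrics*, 21.

Xu, X. and Lee, L.F. (2015). Maximum likelihood estimation of a spatial autoregressive Tobit model. *Journal of Econometrics*, 188.

Yu, Y. and Zhang, J. (2016). Cryptography with auxiliary input and trapdoor from constant-noise LPN. *CRYPTO*.

## Appendix A. PROOFS OF SECTION 3

### A.1 Proof of Lemma 1

We suppress $u$ and $\omega$ where possible.

(a) Let $y'=y_\omega(x)$ and $x'\in F(y)+N(y)$. Monotonicity of the normal cone gives
$$\langle x'-x,y-y'\rangle\ge\langle F(y)-F(y'),y-y'\rangle\ge\mu\|y-y'\|^2.$$
Apply the Cauchy–Schwarz inequality and minimize over $x'$.

(b) The relative interiors of the faces $Q$ partition $Y$. On $\operatorname{ri}Q$, the normal cone is a fixed cone $N_Q$ that spans the orthogonal complement of the direction space of $Q$. By existence and uniqueness in (1), the map $(y,\nu)\mapsto F(y)+\nu-w$ is a bijection from $\bigsqcup_Q(\operatorname{ri}Q\times N_Q)$ onto $\mathbb R^p$.

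On each piece this map is $C^1$. In tangent and normal coordinates its derivative is block triangular, with diagonal blocks $T^\top\nabla F(y)T$ and $I$. Its determinant is $J_\omega(y)$, which is positive by strong monotonicity. The relative boundary of $N_Q$ contributes a null set. By change of variables, $(y,\nu)$ has density
$$J_\omega(y)\,e^{-V(F(y)-w+\nu)}.$$
Integrating over $\nu$ gives (3). Since $J_\omega$ does not depend on $\nu$, the conditional law of $\eta=F(y)-w+\nu$ is as stated.

(c) By Jensen's inequality and $\nabla^2V\preceq I$, the density of $\eta+w$ satisfies
$$\mathbb E_we^{-V(x-w)}\ge e^{-V(x)-p\tau^2/2}\ge e^{-1/2}e^{-V(x)}.$$
This gives the first inequality. Applying (a) at $y=y_{\omega'}(u,x)$ gives

$$\mu\|y_{\omega'}(u,x)-y_\omega(u,x)\|\le\|\Phi(y_{\omega'}(u,x),u)(\omega-\omega')\|.\tag{A.1}$$

The second inequality follows by taking $\omega'=\omega^*$. □

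## Appendix B. PROOFS OF SECTION 4

We use three standard facts, all of which can be found in Bobkov and Ledoux (2000).

- The Prékopa–Leindler inequality: if nonnegative measurable functions satisfy $h((1-t)\nu+t\nu')\ge f(\nu)^{1-t}g(\nu')^t$ for all $\nu,\nu'$, then $\int h\ge(\int f)^{1-t}(\int g)^t$.
- If $\pi$ has a $\lambda$-strongly log-concave density on a convex set, then $\operatorname{Cov}(\pi)\preceq I/\lambda$.
- For such $\pi$, the transport and logarithmic Sobolev inequalities give $W_2(\pi^\circ,\pi)^2\le\lambda^{-2}\,\mathbb E_{\pi^\circ}\|\nabla\log(d\pi^\circ/d\pi)\|^2$, where $W_2$ is the quadratic Wasserstein distance.

### B.1 Proof of Lemma 2

The gradient formula follows by differentiating under the integral. This is valid because $e^{-V}$ has Gaussian decay and $\nabla V$ grows at most linearly.

Put $a_t=(1-t)a+ta'$ and $\rho(\nu)=\operatorname{dist}(a+\nu,a'+N)$. For $\nu,\nu'\in N$, the point $(1-t)\nu+t\nu'$ lies in $N$. Strong convexity gives
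$$V\big(a_t+(1-t)\nu+t\nu'\big)\le(1-t)\Big[V(a+\nu)-\tfrac{\lambda t}2\rho(\nu)^2\Big]+tV(a'+\nu').$$
Apply Prékopa–Leindler on $\operatorname{span}N$, extending all functions by zero outside $N$:
$$e^{-C_N(a_t)}\ge\Big(e^{-C_N(a)}\,\mathbb E_{\pi_{N,a}}e^{\lambda t\rho^2/2}\Big)^{1-t}e^{-tC_N(a')}.$$
For $N=\{0\}$, this is just the preceding inequality. Taking logarithms and using Jensen's inequality proves (5), and hence convexity. Subtracting $C_N(a)$ in (5), dividing by $t$ and letting $t\downarrow0$ gives the lower bound in (6).

For the upper bound, let $\Delta=a'-a$ and $\xi\sim\pi_{N,a}$. Jensen's inequality gives
$$C_N(a')-C_N(a)=-\log\mathbb Ee^{V(\xi)-V(\xi+\Delta)}\le\mathbb E[V(\xi+\Delta)-V(\xi)]\le\langle\nabla C_N(a),\Delta\rangle+\tfrac12\|\Delta\|^2.$$
This proves (6). Together with convexity, it also shows that $\nabla C_N$ is $1$-Lipschitz. □

### B.2 Proof of Theorem 1

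Convexity follows from Lemma 2, since $F_\omega$ is affine in $\omega$. Write
$$x=\eta+w,\quad N=N_u(y),\quad a^*=F_{\omega^*}(y,u)-w,\quad\Delta=\Phi(y,u)(\omega-\omega^*).$$

Let $\varphi_\tau$ be the density of $w$. The gradient in $w$ of $e^{-V(x-w)}\varphi_\tau(w)$ integrates to zero. This gives the convolution identity for scores (Stam, 1959):

$$\mathbb E[w/\tau^2\mid u,x]=\mathbb E[\nabla V(\eta)\mid u,x].\tag{B.1}$$

The vector $\Delta$ is square integrable. It is a function of $(u,x)$, and also a function of $(u,w,y)$. Conditioning first on $(u,x)$ and then on $(u,w,y)$, and using Lemma 1(b), we obtain
$$\mathbb E\langle w/\tau^2,\Delta\rangle=\mathbb E\langle\nabla V(\eta),\Delta\rangle=\mathbb E\langle\nabla C_N(a^*),\Delta\rangle.$$
Therefore (6), followed by Lemma 1(b), gives
$$
\begin{aligned}
\mathbb E[\ell(\omega)-\ell(\omega^*)]&=\mathbb E\big[C_N(a^*+\Delta)-C_N(a^*)-\langle\nabla C_N(a^*),\Delta\rangle\big]\\
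&\ge\tfrac\lambda2\,\mathbb E\operatorname{dist}(\eta,a^*+\Delta+N)^2\\
&=\tfrac\lambda2\,\mathbb E\operatorname{dist}(x,F_\omega(y,u)+N)^2.
\end{aligned}
$$
By Lemma 1(a), the last distance is at least $\mu\|y_{\omega^*}(u,x)-y_\omega(u,x)\|$. This proves (7). Since $\eta\in a^*+N$ and $T^\top$ vanishes on $N$, the distance is also at least $\|T^\top\Delta\|$. This proves (8). □

### B.3 Proof of Proposition 1

The proofs of Lemma 1(b) and (B.1) remain valid for $V^\circ$, because $\nabla V^\circ(\eta)$ is square integrable. Fix an observation, let $\pi^\circ$ be the true conditional law of $\eta$, and let $\pi=\pi_{N,a^*}$. Set $\iota=\mathbb E_{\pi^\circ}\|\nabla V^\circ-\nabla V\|^2$. Then $\mathbb E\iota=\mathcal I$ and $W_2(\pi^\circ,\pi)\le\sqrt\iota/\lambda$.

Both $\nabla V$ and $\rho=\operatorname{dist}(\cdot,a^*+\Delta+N)$ are $1$-Lipschitz. Hence
$$\|\mathbb E_\pi\nabla V-\mathbb E_{\pi^\circ}\nabla V^\circ\|\le2\sqrt\iota/\lambda,\qquad\mathbb E_\pi\rho^2\ge\tfrac12\mathbb E_{\pi^\circ}\rho^2-\iota/\lambda^2.$$
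Repeating B.2 now gives
$$\mathbb E[\ell(\omega)-\ell(\omega^*)]\ge\mathbb E\Big[\tfrac\lambda2\mathbb E_\pi\rho^2+\langle\mathbb E_\pi\nabla V-\mathbb E_{\pi^\circ}\nabla V^\circ,\Delta\rangle\Big].$$
Insert the two preceding bounds. Lemma 1(a), the Cauchy–Schwarz inequality and $\mathbb E\|\Delta\|^2\le B^2D^2$ finish the proof. □

## Appendix C. PROOFS OF SECTION 5

### C.1 Proof of Theorem 2

*Running time.* We use the following consequence of Lovász and Vempala (2006). Let $K$ be a convex body with a membership oracle, diameter at most $R$, and a given inscribed ball of radius $r$. Let $U$ be a convex function on $K$ with an evaluation oracle and oscillation at most $W$. Then the density proportional to $e^{-U}$ on $K$ can be sampled within total variation $\delta$ in time polynomial in the dimension, $\log(R/r)$, $\log(2+W)$ and $1/\delta$.

No sampling is needed if $N=\{0\}$. Otherwise, let $a+\nu\sim\pi_{N,a}$. Differentiating $\int_Ne^{-V(a+t\nu)}d\nu=t^{-\dim N}e^{-C_N(a)}$ at $t=1$ gives $\mathbb E\langle\nu,\nabla V(a+\nu)\rangle=\dim N$. Strong convexity then implies
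$$(\mathbb E\|\nu\|^2)^{1/2}\le R_0:=\sqrt{p/\lambda}+\|\nabla V(a)\|/\lambda.$$
Restricting $\nu$ to the ball of radius $R_0\sqrt{2/\delta}$ therefore changes its law by at most $\delta/2$.

We work in $\operatorname{span}N$. A scaled simplex formed from zero and a basis of the rational generators gives an inscribed ball with $\log(1/r)$ polynomial in the encoding length of $A_u$. Membership in $N$ is a linear program. The oscillation of $V(a+\cdot)$ on the ball is polynomial in $R_0$ and $1/\delta$. Thus step 2 takes polynomial time.

*Gradient bound.* Suppose first that the draws are exact. For fixed $\omega$, let $a=F_\omega(y,u)-w$. The vector $g=\Phi^\top(\nabla V(\hat\eta)-w/\tau^2)$ has conditional mean $\nabla\ell(\omega)$. Decompose it as
$$g=\Phi^\top\big[\nabla V(\hat\eta)-\nabla C_N(a)\big]+\Phi^\top\big[\nabla C_N(a)-\nabla C_N(a^*)\big]+\Phi^\top\nabla C_N(a^*)-\Phi^\top w/\tau^2.\tag{C.1}$$

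The first bracket has conditional second moment at most $\operatorname{tr}\operatorname{Cov}(\pi_{N,a})\le p/\lambda$, since $\nabla V$ is $1$-Lipschitz. The second bracket has norm at most $\|\Phi\|D$.

For the third term, integration by parts gives $\mathbb E\|\nabla V(\eta)\|^2\le p$ and
$$\mathbb E\|\nabla V(\eta)\|^4=\mathbb E\operatorname{div}\big(\|\nabla V\|^2\nabla V\big)(\eta)\le p(p+2)\le3p^2.$$
These bounds pass to the conditional expectation $\nabla C_N(a^*)$. For the fourth term, $\mathbb E\|w/\tau^2\|^4\le3p^2/\tau^4$. The Hölder and Minkowski inequalities now yield
$$(\mathbb E\|g\|^2)^{1/2}\le B\sqrt{p/\lambda}+B^2D+3^{1/4}B\sqrt p\,(1+1/\tau)\le G.$$

*Convergence.* Put $\mathcal E(\omega)=\mathbb E[\ell(\omega)-\ell(\omega^*)]$ and $e_t=\mathbb E\|\omega_t-\omega^*\|^2$. The observation in round $t$ is independent of $\omega_t$. Convexity and nonexpansiveness of the projection give

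$$e_{t+1}\le e_t-2\beta_t\,\mathbb E\,\mathcal E(\omega_t)+\beta_t^2G^2.\tag{C.2}$$

For (a), summing (C.2) and using convexity gives $\mathbb E\,\mathcal E(\bar\omega)\le DG/\sqrt n$. By (7) and Lemma 1(c),
$$\mathbb E\,\mathcal R(\bar\omega)\le\frac{2\sqrt e\,DG}{\lambda\mu^2\sqrt n}.$$

For (b), insert (8) into (C.2) and multiply by $t(t+1)$:
$$t(t+1)e_{t+1}\le(t-1)t\,e_t+4G^2/(\lambda\kappa)^2.$$
Summing gives $e_{n+1}\le4G^2/(\lambda^2\kappa^2n)$.

Finally, the runs with exact and approximate draws can be coupled to agree except with probability $1/n$. This adds at most $D^2/n$ in (b). By Lemma 1(c), it adds at most $\sqrt e\,B^2D^2/(\mu^2n)$ in (a). Since $B^2D\le G$, $\lambda\le1$ and $3\sqrt e<5$, both claims follow. □

### C.2 Proof of Proposition 2

Let $m=\lceil4\tau\sqrt n\rceil$, so that $4\le m\le5\tau\sqrt n$. Take $u$ uniform on $\{1,\dots,m\}$, $Y_u=\mathbb R^2$, standard Gaussian shocks, and $\Omega=[-m^{-1/2},m^{-1/2}]^m$. Set
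$$F_\omega(y,u)=\begin{pmatrix}\sqrt{1-1/m}&-\omega_u\\ \omega_u&\sqrt{1-1/m}\end{pmatrix}y.$$
Here $\|\Phi\|=\|y\|$ and $\mathbb E\|y\|^4\le8(1+\tau^2)^2(4/3)^2\le32$. The stated constants are therefore valid.

At a vertex of $\Omega$, the matrix is one of two rotations $M_\pm$, and $\|(M_+^{-1}-M_-^{-1})x\|^2=4\|x\|^2/m$. Given $(u,w)$, the observation has law $\mathcal N(M_\pm^{-1}w,I)$. For adjacent vertices, the Kullback–Leibler divergence between the samples is thus $4n\tau^2/m^2\le1/4$. By Pinsker's inequality, their total variation distance is below $1/2$.

Consider two vertices that differ in coordinate $j$. For any function $\hat y$, the contributions of context $j$ to the two errors sum to at least
$$\frac1m\cdot\frac12\,\mathbb E\|(M_+^{-1}-M_-^{-1})\eta\|^2=\frac4{m^2}.$$
Under a uniformly random vertex, the expected contribution of context $j$ is therefore at least $\frac12\cdot\frac4{m^2}\cdot\frac12=m^{-2}$. Summing over $j$ gives $1/m$. □

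### C.3 Proof of Theorem 3

*Computation.* By (3), the negative log-likelihood of observation $i$ is
$$\ell_i(\omega)=C_{N_i}(F_\omega(y_i,u_i))-\log J_\omega(y_i,u_i).$$
It is convex on $\Omega$, because $T^\top\nabla_yF_\omega T$ is symmetric, positive definite and affine in $\omega$. The gradient of $\log J_\omega$ has norm at most $pB/\mu$.

One draw from $\pi_{N_i,F_\omega(y_i,u_i)}$ gives an unbiased gradient of $\ell_i$. As in (C.1), its root mean square given the data is at most
$$\Gamma_i=B\big(BD+\sqrt{p/\lambda}+\|\nabla C_{N_i}(a_i^*)\|+p/\mu\big),$$
uniformly in $\omega$. In particular, $\ell_i$ is $\Gamma_i$-Lipschitz on $\Omega$. Also $\mathbb E\Gamma_i^2\le G_0^2$.

Run $K=\lceil(nDG_0)^2\rceil$ projected stochastic gradient steps, with uniformly sampled indices $i$ and stepsize $D/(G_0\sqrt K)$. Let $\hat\omega$ be the average iterate. With exact draws, the argument of (C.2) gives

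$$\mathbb E\sum_{i=1}^n[\ell_i(\hat\omega)-\ell_i(\omega^*)]\le1.\tag{C.3}$$

*An exponential inequality.* For fixed $\omega$, define
$$X_i(\omega)=\tfrac12[\ell_i(\omega)-\ell_i(\omega^*)],\qquad Z_i(\omega)=\tfrac{\lambda\mu^2}8\,\mathbb E\big[\|y_\omega(u_i,\eta_i)-y_i\|^2\mid u_i,y_i\big].$$
Then $\mathbb EZ_i(\omega)=\lambda\mu^2\mathcal R(\omega)/8$. By (A.1), $0\le Z_i\le\bar Z:=\lambda B^2D^2/8$.

Inequality (5) with $t=1/2$, concavity of $\log J_\omega$, and Lemma 1 give
$$\ell_i\big(\tfrac{\omega+\omega^*}2\big)-\ell_i(\omega^*)\le X_i(\omega)-Z_i(\omega).$$
A likelihood ratio has expectation at most one. Hence

$$\mathbb E\,e^{Z_i(\omega)-X_i(\omega)}\le1.\tag{C.4}$$

Since $e^{-z}\le1-z/2$ on $[0,1]$, we also have

$$\mathbb E\exp\big((\tfrac12\mathbb EZ_i(\omega)-Z_i(\omega))/\bar Z\big)\le1.\tag{C.5}$$

*Covering.* Choose a $1/(nG_0)$-net of $\Omega$ whose log-cardinality is at most $L=m\log(3+2nDG_0)$. Let $\tilde\omega$ be the net point nearest to $\hat\omega$. By (C.3) and the Lipschitz bound, $\mathbb E\sum_iX_i(\tilde\omega)\le1$.

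If at most $e^L$ variables $U_j$ satisfy $\mathbb Ee^{U_j}\le1$, then $\mathbb E\max_jU_j\le L$. Apply this to the sums over $i$ of the exponents in (C.4) and in (C.5). Combining the two bounds gives
$$\frac{n\lambda\mu^2}{16}\,\mathbb E\,\mathcal R(\tilde\omega)\le1+(1+\bar Z)L\le(2+\bar Z)L.$$
By (A.1) and $G_0\ge2B$, we have $\mathcal R(\hat\omega)\le2\mathcal R(\tilde\omega)+1/(2\mu^2n^2)$. Drawing each sample within total variation $1/(nK)$, as in C.1, adds at most $B^2D^2/(\mu^2n)$. These bounds sum to at most the stated one. □

## Appendix D. PROOFS OF SECTION 6

### D.1 Proof of Theorem 4

*Construction.* Write $y=(y_0,z_1,\dots,z_k)$, with $y_0\in\mathbb R$ and $z_j=r_je^{\mathrm i\phi_j}\in\mathbb C\cong\mathbb R^2$. Indices are cyclic, so $z_0=z_k$.

Define a smoothed triangle wave by
$$S(t)=\arcsin\big(\sqrt{1-k^{-2}}\,\sin t\big).$$
Differentiation gives $|S'|\le1$, $|S''|\le k$, and
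$$S'(t)^2=1-\frac{k^{-2}}{1-(1-k^{-2})\sin^2t}.$$
Over one period, $S'$ has mean zero and $(S')^2$ has mean $1-1/k$. Also $|S|\le\pi/2$.

Let $\zeta:[0,\infty)\to[0,1]$ be a piecewise cubic $C^1$ function that equals one on $[1/k,k]$, vanishes outside $[1/(2k),2k]$, and satisfies $|\zeta'|\le4k$. Put $M=200k^3$ and $\gamma=1/(2400k^7)$. For $z=re^{\mathrm i\phi}$, define
$$\beta(z)=\frac{\zeta(r)}r,\qquad\psi(z)=\frac cM\,\zeta(r)\,r\,S(M\phi),\qquad\chi(z)=\zeta(r)^2S'(M\phi).$$
These functions vanish near the origin and are $C^1$. Set
$$\alpha_j=\beta(z_j)\psi(z_{j-1}),\qquad h(z_1,\dots,z_k)=\prod_{j=1}^k\chi(z_j).$$

The context $u=(u_1,\dots,u_k)$ is uniform on $(\mathbb F_2^b)^k$. The parameter has one coordinate $\omega_{j,v}$ for each $j\le k$ and $v\in\mathbb F_2^b$. The operator is
$$F^{(0)}=y_0+\gamma h,\qquad F^{(j)}=(\cos\alpha_j-\mathrm i\,\omega_{j,u_j}\sin\alpha_j)\,z_j\quad(1\le j\le k).$$
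It is affine in $\omega$. Assign each real coordinate to one player, whose cost is the integral of the corresponding component of $F$ in that coordinate. Then $F$ is the operator of this game.

*Regularity.* The definitions give
$$|\beta|\le2k,\quad|z|\beta\le1,\quad|z|\|\nabla\beta\|\le6k,\quad|\psi|\le\frac{4k}M,\quad\|\nabla\psi\|\le c+\frac{15k^2}M.$$
In particular, $|z_j\sin\alpha_j|\le|\psi(z_{j-1})|\le1$, so $\|\Phi\|\le1$.

At a vertex of $\Omega$, put $\sigma_j=\omega_{j,u_j}\in\{\pm1\}$. Then $F^{(j)}=e^{-\mathrm i\sigma_j\alpha_j}z_j$. Its derivative in $z_j$ differs from the identity by at most
$$|\alpha_j|+|z_j|\,\|\nabla\beta(z_j)\|\,|\psi(z_{j-1})|\le32k^2/M.$$
Its derivative in $z_{j-1}$ has norm at most $c+15k^2/M$.

These two types of terms form a block diagonal matrix and a block cyclic matrix. The norm of each is its largest block norm, so their sum has norm at most $c+47k^2/M\le c+1/(4k)$.

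Next, $|\chi|\le1$ and $\|\nabla\chi\|\le8k+2k^2M\le3k^2M$. Hence $\gamma\|\nabla h\|\le3\gamma k^3M=1/(4k)$. This proves $\|\nabla_yF_\omega-I\|\le c+1/(2k)$ at the vertices, and convexity extends the bound to $\Omega$. Assumption 1 therefore holds with $\mu=1-c-1/(2k)\ge1/(2k)$.

*The equilibrium law.* For a secret $s=(s_1,\dots,s_k)\in(\mathbb F_2^b)^k$, set $\omega^*_{j,v}=(-1)^{\langle v,s_j\rangle}$. Then
$$\sigma(u):=\prod_j\sigma_j=(-1)^{\langle u,s\rangle}.$$

First take $\tau=0$. In polar coordinates, the map $z\mapsto(F^{(1)},\dots,F^{(k)})$ fixes every $r_j$ and sends $\phi_j$ to $\phi_j-\sigma_j\alpha_j$. It therefore preserves the value of the standard Gaussian density $\varphi$, and its Jacobian determinant is that of the angular part. The angular Jacobian is the identity minus a cyclic matrix with entries $\sigma_j\beta(z_j)\partial_\phi\psi(z_{j-1})$. Its determinant is
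$$1-\prod_j\sigma_j\,\beta(z_j)\,\partial_\phi\psi(z_j)=1-\sigma(u)c^kh(z).$$
Consequently, given $u$,

$$z\text{ has density }\varphi(z)\big(1-\sigma(u)c^kh(z)\big),\qquad y_0=\eta_0-\gamma h(z),\tag{D.1}$$

where $\eta_0$ is an independent standard normal variable.

Under $\varphi$, all radii and angles are independent, and the angles are uniform. Thus $\mathbb E_\varphi h=0$. Moreover,
$$\mathbb E_\varphi\zeta(r_j)^4\ge e^{-1/(2k^2)}-e^{-k^2/2}\ge1-1/k,$$
so $\mathbb E_\varphi h^2\ge(1-1/k)^{2k}\ge1/16$. The mean action of player $0$ is therefore

$$f_0^*(u)=A\,\sigma(u),\qquad A=\gamma c^k\,\mathbb E_\varphi h^2\ge\frac{c^k}{38400\,k^7}.\tag{D.2}$$

In particular, $\epsilon\le A^2/100$.

*Simulation.* Take an LPN sample $(u,l)$, so that $\mathbb E[l\mid u]=\sigma(u)/2$. Draw $z\sim\varphi$ and accept it with probability $(1-2c^kl\,h(z))/2$, repeating until acceptance. This is a valid probability because $2c^k\le2/e<1$.

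Each trial succeeds with probability $1/2$, and the accepted point has density $\varphi\,(1-2c^kl\,h)$. Averaging over $l$ gives the density in (D.1). We then generate $y_0$ as in (D.1). This produces one passive observation without knowledge of $s$.

For $\tau>0$, attach an independent $w\sim\mathcal N(0,\tau^2I)$. The Kullback–Leibler divergence of the law of $(w,\eta+w)$ from that of $(w,\eta)$ is $p\tau^2/2$. By data processing, Pinsker's inequality and (10), the $n$ simulated observations are within total variation $\sqrt{np\tau^2/4}\le1/10$ of genuine ones.

The forecaster reads at most $\mathsf T$ digits. The number of trials and the numerical precision can thus be truncated, at polynomial cost, with additional total variation at most $1/100$.

*Recovery.* By (D.2), every context with $\operatorname{sign}\hat f_0(u)\ne\sigma(u)$ has squared error at least $A^2$. On genuine data, the expected fraction of such contexts is at most $1/100$. By Markov's inequality, the fraction is at most $1/10$ with probability at least $0.9$. On simulated data, this holds with probability at least $0.79$.

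On that event, for each basis vector $v\in\mathbb F_2^{kb}$ and uniform $u$,
$$\operatorname{sign}\hat f_0(u)\cdot\operatorname{sign}\hat f_0(u+v)=(-1)^{\langle v,s\rangle}$$
with probability at least $4/5$. Majority votes over $\mathcal O(\log(kb))$ contexts per coordinate recover $s$ with overall probability at least $2/3$.

*Unlimited time.* On passive data, the variable $y_0(-1)^{\langle u,s'\rangle}$ is sub-Gaussian with an absolute constant. Its mean is $A$ if $s'=s$ and zero otherwise. By a union bound over the $2^{kb}$ candidates, maximizing its empirical mean finds $s$ with high probability from $\mathcal O(kb/A^2)$ observations. □

### D.2 Proof of Corollary 1

Take $b=1$, $k=q$ and $c=1-1/k$. Then $p,m,D,1/\mu$ and $1/\epsilon$ are all polynomial in $q$. In (a), condition (10) holds for every $n$. In (b), choose $\tau=q^{-C}$, with the constant $C$ large enough that $pP\tau^\delta\le1/25$ and $\tau\le p^{-1/2}$. In either case, Theorem 4 would solve LPN in polynomial time.

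For the last statement, take $k=b=\lceil\sqrt q\,\rceil$. Pad the secret with zeros and the contexts with uniform bits. Fix a positive rational $c\le\min(c_0,1)/2$. For large $k$, we have $\|\nabla_yF_\omega-I\|\le c_0$, and all the parameters above are $2^{\mathcal O(k)}$. Taking $\tau=0$ in (a), or $\tau=2^{-Ck}$ with $C$ large in (b), would solve LPN in time $2^{\mathcal O(\sqrt q)}$. □
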